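# Nearly Optimal Weights for the Elementwise Backward Error of Polynomial Roots and Their Distance from the Newton Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max backward error of Tisseur and Van Barel weighs the change in each coefficient of a polynomial against the Newton polygon. We ask how small the weights can be, for a given polynomial, if all approximate roots of relative accuracy $\epsilon$ are to have a backward error of order $\epsilon$. For $p(z)=\sum_j p_jz^j$ of degree $d\ge2$ with $p_0\ne0$, the answer, up to a factor linear in $d$, is
$$
\kappa_i=\sup_{z\ne0}\ \min\Big(\Big|\sum_{j>i}p_jz^{j-i}\Big|,\ \Big|\sum_{j\le i}p_jz^{j-i}\Big|\Big).
$$
The largest change in $p_i$ caused by such errors is at least $\epsilon\kappa_i/300$, and it is at most $2d\epsilon\kappa_i$ when $\epsilon\le1/(30d^3)$. Nothing is assumed about the location or multiplicity of the roots. Up to a factor $O(\sqrt{d\log d})$, $\kappa_i$ is the height of a mountain pass of $|p(z)/z^i|$. The min-max weights are the tropicalization of the $\kappa_i$. They exceed the $\kappa_i$ by a factor of at most $2^{d/4}$, and for $d$ divisible by 4 an explicit polynomial attains this factor to within $2\sqrt d$.

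*Keywords:* zeros of polynomials, elementwise backward error, Newton polygon, tropical roots, harmonic measure.

## 1. Introduction

Let
$$
p(z)=\sum_{i=0}^dp_iz^i=p_d(z-z_1)\cdots(z-z_d),\qquad p_0p_d\neq0,\quad d\ge2,
$$
be a complex polynomial. Approximations $\widehat{\mathbf z}=[\widehat z_1,\dots,\widehat z_d]$ to its zeros determine a second polynomial $\widetilde p(z)=p_d\prod_k(z-\widehat z_k)$. Given positive weights $\alpha_i$, their elementwise backward error is
$$
\eta_\alpha(\widehat{\mathbf z})=\max_{0\le i<d}\frac{|\widetilde p_i-p_i|}{\alpha_i}.\tag{1.1}
$$

The choice $\alpha_i=|p_i|$ is too demanding. Mastronardi and Van Dooren [7] give a quadratic for which no floating point output passes this test. Tisseur and Van Barel [13] therefore introduced the min-max weights
$$
\widetilde\gamma_i=\inf_{r>0}\ \max_{0\le j\le d}|p_j|r^{j-i},\tag{1.2}
$$
which are the heights of the Newton polygon. They arrived at (1.2) by enlarging the weights as far as their bound on the residual allows.

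We approach the weights from the other side. Call $\widehat{\mathbf z}$ *$\epsilon$-accurate* if $|\widehat z_k-z_k|\le\epsilon|z_k|$ for all $k$, and let
$$
\Delta_i(\epsilon)=\max\{|\widetilde p_i-p_i|:\ \widehat{\mathbf z}\text{ is $\epsilon$-accurate}\}.
$$
A test of backward stability should accept roots that are correct to working precision. *What are the smallest weights that do so for a given $p$, and how far are they from the Newton polygon?*

The closest earlier work is by Telen, Timme and Van Barel [12], who compare the min-max error with the mixed error of [7] under assumptions on the magnitudes of the roots. Their Lemma 3.1 bounds $\Delta_i(\epsilon)$, to first order, by $\epsilon(d-i)|p_d|\sigma_{d-i}(|z_1|,\dots,|z_d|)$, where $\sigma_m$ is the $m$th elementary symmetric function. This can be exponentially too large: for $z^d+1$ it equals $\epsilon(d-i)\binom di$, whereas the true first order value is $\epsilon d$. Exact first order expressions in terms of the deflated polynomials $p(z)/(z-z_k)$ are known [14], but they do not show how much cancellation occurs. We know of no earlier two-sided estimate in terms of the coefficients that holds for every $p$ with constants polynomial in $d$.

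In section 2 we define the weights $\kappa_i$. Section 3 contains the main step, a lower bound with an absolute constant on the sensitivity of $p_i$ to the roots. In section 4 we deduce that
$$
\frac{\epsilon\kappa_i}{300}\le\Delta_i(\epsilon)\le2d\,\epsilon\kappa_i\qquad\text{for }0<\epsilon\le\frac1{30d^3},\tag{1.3}
$$
and that neither side can be improved by more than a constant factor. Section 5 relates $\kappa_i$ to a critical value of $p(z)/z^i$, and section 6 determines the exact exponential rate at which $\widetilde\gamma_i/\kappa_i$ can grow. In section 7 we show that a min-max backward stable root finder, run with $O(d)$ guard digits, meets the stricter test. Section 8 concludes.

Our optimality statements concern measures that accept *all* accurate roots. They do not exclude that specially selected floating point numbers have a smaller backward error.

**Example 1.** The polynomial
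$$
p(z)=(1-z)^{50}+z^{50}(1+z)^{50}
$$
is stored exactly in double precision, where $u=2^{-53}$. By Example 3 below,
$$
3.7\times10^{-7}\le\Delta_{50}(u)\le7.5\times10^{-7}.
$$
Table 1 compares three weights for $p_{50}$. The relative weight rejects some $u$-accurate roots by nine orders of magnitude. The min-max weight counts a change of $10^{-2}$ in $p_{50}$ as less than one unit of roundoff, although no $u$-accurate roots change $p_{50}$ by as much as $10^{-6}$.

*Table 1. Three weights for $p_{50}$. All entries follow from closed formulas.*

| weight $\alpha$ | value | $u\alpha$ | enclosure of $\Delta_{50}(u)/(u\alpha)$ |
|---|---|---|---|
| $\lvert p_{50}\rvert$ | $2$ | $2.2\times10^{-16}$ | $[1.6,\ 3.4]\times10^{9}$ |
| $\kappa_{50}$ | $3.4\times10^{7}$ | $3.7\times10^{-9}$ | $[99,\ 200]$ |
| $\widetilde\gamma_{50}$ | $1.3\times10^{14}$ | $1.4\times10^{-2}$ | $[2.6,\ 5.4]\times10^{-5}$ |

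## 2. Head-tail elementwise backward error

Fix $i$ and split the Laurent polynomial $f(z)=p(z)/z^i$ into a head and a tail:
$$
f=H+T,\qquad H(z)=\sum_{j>i}p_jz^{j-i},\qquad T(z)=\sum_{j\le i}p_jz^{j-i}.
$$

**Definition 1 (Head-tail weights).** For $0\le i<d$, let
$$
\kappa_i=\kappa_i(p)=\sup_{z\ne0}\min(|H(z)|,|T(z)|).
$$
The head-tail backward error is $\eta_\kappa$ in (1.1).

Letting $z\to\infty$ shows that $\kappa_i\ge|p_i|$. Also $\kappa_0=\widetilde\gamma_0=|p_0|$. **Unless stated otherwise, we assume from now on that $0<i<d$.** Then $H$ and $T$ are nonconstant, $H(0)=0$, and $0<\kappa_i<\infty$.

By a *loop* we mean a Jordan curve $\Gamma$ with $0$ in its interior $D_0$. Its exterior, including $\infty$, is $D_\infty$.

**Lemma 1.** *We have $\kappa_i=\inf_\Gamma\max_{z\in\Gamma}\max(|H(z)|,|T(z)|)$, where $\Gamma$ ranges over all loops.*

*Proof.* Suppose $|H|,|T|\le\lambda$ on $\Gamma$. By the maximum principle, $|H|\le\lambda$ on $D_0$ and $|T|\le\lambda$ on $D_\infty$. Hence $\kappa_i\le\lambda$.

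Conversely, let $\lambda>\kappa_i$ differ from the moduli of the critical values of $H$. The component of $\{|H|<\lambda\}$ containing $0$ is bounded and simply connected, and has a smooth boundary. This boundary is a loop on which $|H|=\lambda>\kappa_i$, and therefore $|T|\le\kappa_i$. ∎

We next record the effect of moving one zero. Put
$$
c_k=H(z_k)=-T(z_k),\qquad s_i=\sum_{k=1}^d|c_k|.
$$
The two expressions for $c_k$ correspond to forward and backward deflation [8]. They give at once
$$
|c_k|\le\kappa_i.\tag{2.1}
$$

Replacing $z_k$ by $z_k(1+\delta)$ adds $-\delta z_kf(z)/(z-z_k)$ to $f$. Let $S(w)=T(1/w)$, which is a polynomial, and write $q[a,b]$ for the divided difference of $q$. Since $f(z)/(z-z_k)=H[z,z_k]+T[z,z_k]$, we have
$$
\frac{z_kf(z)}{z-z_k}=\Big(zH[z,z_k]-H(z)\Big)+\Big(c_k-z^{-1}S[z^{-1},z_k^{-1}]\Big).\tag{2.2}
$$
The first bracket contains only positive powers of $z$. The second contains only nonpositive powers and has constant term $c_k$. In particular,
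$$
z_k\frac{\partial p_i}{\partial z_k}=-c_k,\qquad\text{and hence}\qquad |p_i|\le s_i,\tag{2.3}
$$
by Euler's identity for the homogeneous function $p_i$ of the zeros.

We will use two classical tools. Write $\mathbb D$ for the unit disc and $G_D(z,a)$ for the Green function of $D$, normalized by $G_{\mathbb D}(\zeta,0)=-\log|\zeta|$.

*Koebe's theorems* [3, Ch. 2]. Let $\phi$ map $\mathbb D$ conformally onto $D\subset\mathbb C$, with $\phi(0)=a$, and let $\rho=|\zeta|$. Then
$$
\frac{\rho}{(1+\rho)^2}\le\frac{|\phi(\zeta)-a|}{|\phi'(0)|}\le\frac{\rho}{(1-\rho)^2},\qquad 1\le\frac{|\phi'(0)|}{\operatorname{dist}(a,\partial D)}\le4.\tag{2.4}
$$
For $w\notin D$, the last inequality, applied at every base point, gives $|\phi'|/|\phi-w|\le4/(1-\rho^2)$. Integration along a radius then yields
$$
G_D(z,a)\le\log\coth\frac{|t|}4,\qquad t=\log\frac{|z-w|}{|a-w|}.\tag{2.5}
$$

*The Bernstein–Walsh inequality* [10, Ch. 5]. If a polynomial $q$ of degree at most $n$ satisfies $|q|\le\lambda$ on a loop, then
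$$
|q(z)|\le\lambda\exp\big(nG_{D_\infty}(z,\infty)\big),\qquad z\in D_\infty.\tag{2.6}
$$
By inversion, the same holds for polynomials in $1/z$ on $D_0$, with $G_{D_0}(z,0)$.

## 3. Connection between the $\kappa_i$ and the sensitivity of the coefficients

The sum $s_i$ involves the head and the tail only at the zeros of $p$. We show that it controls the smaller of the two everywhere in the plane. The proof starts from the Wronskian used in the Mason–Stothers theorem [11]; see [4] for another analytic use of that idea.

**Theorem 2.** *For $0<i<d$ we have $\kappa_i/300\le s_i\le d\kappa_i$.*

*Proof.* The upper bound is (2.1). For the lower bound, scale $p$ so that $\kappa_i=1$, and suppose that $s_i<1/300$.

*Step 1: a Wronskian identity.* Consider
$$
R=\frac{HT'-H'T}{f}=H\frac{f'}f-H'.
$$
The first form shows that $R$ vanishes at infinity. The second shows that $R$ is regular at $0$, since $H(0)=0$, and gives its principal parts at the zeros of $p$. Counting these with multiplicity, we obtain
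$$
R(z)=\sum_{k=1}^d\frac{c_k}{z-z_k},\qquad\frac{H'}H-\frac{T'}T=-R\Big(\frac1H+\frac1T\Big).\tag{3.1}
$$

*Step 2: the ratio $|H/T|$ must vary.* The function $\min(|H|,|T|)$ tends to $0$ at the origin. At infinity it tends to $|p_i|$, which is less than $1$ by (2.3). It therefore attains its supremum $1$ at some finite $z_*\ne0$. There $|H|=|T|=1$, for otherwise a nonconstant analytic function would have a local maximum of its modulus.

Let $U=\log|H|$ and $V=\log|T|$, so that $\min(U,V)\le0$ everywhere. Let $\Omega$ be the component containing $z_*$ of the set
$$
\{-\tfrac12<U<\tfrac12,\quad V>-\tfrac12\}.
$$
It is bounded, and $U$ and $V$ are harmonic near its closure. We claim that
$$
U+V\le3|U-V|-1\qquad\text{on }\partial\Omega.\tag{3.2}
$$
At a boundary point there are two possibilities. If $\min(U,V)=-\frac12$, then $U+V=|U-V|-1$. If $U=\frac12$, then $V\le0$, so that $|U-V|\ge\frac12$ and $U+V=1-|U-V|$. In both cases (3.2) holds.

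Let $\nu$ be the harmonic measure of $\Omega$ at $z_*$. Since $U(z_*)=V(z_*)=0$, integrating (3.2) gives $\int|U-V|\,d\nu\ge\frac13$. For functions $g$ on $\Omega$, put
$$
\|g\|^2=\frac1\pi\int_\Omega|g(z)|^2\,G_\Omega(z,z_*)\,dA(z).
$$
Green's formula for $(U-V)^2$, followed by (3.1), gives
$$
\frac13\le\Big(\int(U-V)^2d\nu\Big)^{1/2}=\Big\|\frac{H'}H-\frac{T'}T\Big\|\le2\sqrt e\,\sum_{k=1}^d|c_k|\,\Big\|\frac1{z-z_k}\Big\|.\tag{3.3}
$$

*Step 3: the last norms are bounded by an absolute constant.* Let $D$ be the component of $\{|H|<\sqrt e\}$ containing $z_*$. It is bounded and simply connected, and it contains $\Omega$. We claim that for each $k$ there is a point $w\notin D$ with
$$
|z-w|\le\tfrac{19}3|z-z_k|\qquad\text{for all }z\in\Omega.\tag{3.4}
$$

If $z_k\notin D$, take $w=z_k$. Otherwise let $w$ be a point of $\partial D$ nearest to $z_k$, and let $\phi:\mathbb D\to D$ be conformal with $\phi(0)=z_k$. The function $F=H\circ\phi/\sqrt e$ maps $\mathbb D$ into itself, and $|F(0)|\le s_i<1/300$. If $z=\phi(\zeta)\in\Omega$, then $|F(\zeta)|>1/e$. The Schwarz–Pick lemma gives $|F(\zeta)|\le|\zeta|+|F(0)|$, so $|\zeta|>\frac13$. By (2.4), $|z-z_k|\ge\frac3{16}|w-z_k|$, and (3.4) follows.

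Now use $G_\Omega\le G_D$, (3.4) and (2.5), and integrate in polar coordinates about $w$:
$$
\Big\|\frac1{z-z_k}\Big\|^2\le\Big(\frac{19}3\Big)^2\cdot2\int_{-\infty}^\infty\log\coth\frac{|t|}4\,dt=\Big(\frac{19}3\Big)^2\,2\pi^2.
$$
Here we used $\int_0^\infty\log\coth v\,dv=\pi^2/8$. Substitution in (3.3) gives
$$
1\le38\sqrt{2e}\,\pi\, s_i\le279\,s_i<1,
$$
a contradiction. ∎

## 4. Head-tail backward error for accurate roots

To pass from derivatives to finite perturbations, we need a Markov inequality on loops. Its proof follows Pommerenke's argument for continua [9].

**Lemma 3.** *Let $q$ be a polynomial of degree at most $d$ with $|q|\le\lambda$ on a loop $\Gamma$, and let $|q(a)|\le\lambda$. Then $|z\,q[z,a]|\le4(4d^2+1)\lambda$ for all $z\in\Gamma$.*

*Proof.* Fix $z\in\Gamma$ and let $r=|z|/(4d^2+1)$. If $|w-z|\le r$, then $|1-z/w|\le1/(4d^2)$. For such $w$ in $D_\infty$, apply (2.5) to the inverted domain $1/D_\infty$, which contains $0$ and omits $1/z$. This gives
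$$
G_{D_\infty}(w,\infty)\le\log\frac{2d+1}{2d-1}.
$$
By (2.6), $|q(w)|\le\big(\frac{2d+1}{2d-1}\big)^d\lambda\le3\lambda$. On $D_0\cup\Gamma$ we have $|q|\le\lambda$. Hence $|q(w)-q(z)|\le4\lambda$ on the whole disc $|w-z|\le r$.

If $a$ lies in this disc, the Schwarz lemma gives $|q[z,a]|\le4\lambda/r$. If not, then $|q[z,a]|\le2\lambda/r$. ∎

**Theorem 4.** *Let $0<\epsilon\le1/(30d^3)$. Then (1.3) holds for $0\le i<d$. Consequently, for all positive weights $\alpha$,*
$$
\frac\epsilon{300}\max_i\frac{\kappa_i}{\alpha_i}\ \le\ \max_{\widehat{\mathbf z}\ \epsilon\text{-accurate}}\eta_\alpha(\widehat{\mathbf z})\ \le\ 2d\epsilon\,\max_i\frac{\kappa_i}{\alpha_i}.\tag{4.1}
$$
*The lower bounds hold for every $\epsilon>0$.*

*Proof.* For $i=0$ we have $\Delta_0(\epsilon)=((1+\epsilon)^d-1)|p_0|$, which satisfies both bounds. Let $0<i<d$.

Choose unimodular $\theta_k$ with $\theta_kc_k=|c_k|$, and put $\widehat z_k=z_k(1+\zeta\theta_k)$. By (2.3), $\widetilde p_i-p_i$ is a polynomial in $\zeta$ with derivative $-s_i$ at $0$. Cauchy's estimate on $|\zeta|=\epsilon$ and Theorem 2 give
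$$
\Delta_i(\epsilon)\ge\epsilon s_i\ge\epsilon\kappa_i/300.\tag{4.2}
$$

For the upper bound, take $\lambda>\kappa_i$ and a loop $\Gamma$ on which $|H|,|T|\le\lambda$. By (2.1), Lemma 3 applies to $H$ on $\Gamma$ with $a=z_k$, and to $S$ on $1/\Gamma$ with $a=1/z_k$. Each bracket in (2.2) is therefore at most $(16d^2+5)\lambda\le18d^2\lambda$ in modulus on $\Gamma$. Let $\lambda\downarrow\kappa_i$ and use Lemma 1. We find that moving one zero by a relative amount of at most $\epsilon$

- multiplies $\kappa_i$ by at most $1+18d^2\epsilon$, and
- changes $p_i$ by at most $\epsilon\kappa_i$.

Move the $d$ zeros one after another. Since $(1+18d^2\epsilon)^d\le e^{3/5}<2$, every intermediate polynomial has weight at most $2\kappa_i(p)$. The total change in $p_i$ is thus at most $2d\epsilon\kappa_i(p)$.

Finally, the middle term of (4.1) equals $\max_i\Delta_i(\epsilon)/\alpha_i$. ∎

This answers the first part of our question. In the stated range of $\epsilon$, all $\epsilon$-accurate roots satisfy $\eta_\kappa\le2d\epsilon$. Any weights for which they all satisfy $\eta_\alpha\le K\epsilon$ must have $\alpha_i\ge\kappa_i/(300K)$ for every $i$.

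Both sides of (1.3) have the right order in $d$. For $z^d+1$ we have $\kappa_i=1$ and $s_i=d$, so $\Delta_i(\epsilon)\ge d\epsilon\kappa_i$. For $(1+z)^d$ and $i=d-1$ we have $\Delta_i(\epsilon)=d\epsilon=\epsilon|p_i|\le\epsilon\kappa_i$.

A similar lower bound holds on average. Suppose the relative errors $\delta_k$ are independent, with mean zero and $\mathbb E|\delta_k|^2=\epsilon^2$. The difference $\widetilde p_i-p_i$ is affine in each $\delta_k$, so its monomials are orthogonal. Hence
$$
\big(\mathbb E|\widetilde p_i-p_i|^2\big)^{1/2}\ge\epsilon\Big(\sum_k|c_k|^2\Big)^{1/2}\ge\frac{\epsilon\kappa_i}{300\sqrt d}.
$$

The definition in [13] also minimizes over multiples $\mu\widetilde p$, with weight $|p_d|$ on the leading coefficient. This makes little difference when $\alpha_i\ge|p_i|$ for all $i$. If some $\mu$ gives an error $\eta'<1$, then $|1-\mu|\le\eta'$. The identity $\widetilde p_i-p_i=(\mu\widetilde p_i-p_i)+(1-\mu)\widetilde p_i$ then gives $\eta_\alpha\le2\eta'/(1-\eta')$.

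**Example 2 (Relative weights).** Suppose that no $p_i$ vanishes. By (4.1), the worst relative elementwise backward error of $\epsilon$-accurate roots is $\epsilon\max_i\kappa_i/|p_i|$, up to a factor between $1/300$ and $2d$. For the quadratic $z^2-2\beta z-1$ of [7], with $0<\beta\ll1$,
$$
\kappa_1=\max_{r>0}\min(r,\,2\beta+1/r)=\beta+\sqrt{\beta^2+1}.
$$
Thus $\kappa_1/|p_1|\approx1/(2\beta)$, which is the loss observed there.

## 5. Connection between the $\kappa_i$ and the critical values

Define
$$
\omega_i=\inf_\Gamma\ \max_{z\in\Gamma}\Big|\frac{p(z)}{z^i}\Big|,
$$
where $\Gamma$ ranges over all loops. This is the height of the mountain pass between the two poles of $f$. If only circles centered at $0$ were admitted, the value would lie between $\widetilde\gamma_i$ and $(d+1)\widetilde\gamma_i$.

Related quantities occur elsewhere. Critical values of a Laurent polynomial govern the constant terms of its high powers [2]. For polynomials with negative real zeros, Gurvits's capacity inequalities compare $|p_i|$ with $\inf_{r>0}|p(r)|/r^i$ [5].

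**Theorem 5.** *For $0<i<d$,*
$$
\tfrac12\,\omega_i\le\kappa_i\le4\sqrt{d\log(4d)}\ \omega_i.
$$
*Moreover, $\omega_i=|p(\xi)/\xi^i|$ for some $\xi\neq0$ with $\xi p'(\xi)=ip(\xi)$.*

*Proof.* The first inequality follows from Lemma 1 and $f=H+T$.

For the second, let $|f|\le\lambda$ on a loop, and let $\phi:\mathbb D\to D_0$ be conformal with $\phi(0)=0$. The function $F(\zeta)=\zeta^if(\phi(\zeta))$ is analytic and bounded by $\lambda$. For finite $z\in D_\infty$, the function $\Phi=\phi/(1-\phi/z)$ is analytic and univalent in $\mathbb D$. Substituting $w=\phi(\zeta)$ gives
$$
T(z)=\operatorname*{Res}_{w=0}\frac{zf(w)}{w(z-w)}=\operatorname*{Res}_{\zeta=0}\frac{F(\zeta)}{\zeta^{i}}\frac{\Phi'(\zeta)}{\Phi(\zeta)}.
$$

Write $\zeta\Phi'/\Phi=1+2\sum_{n\ge1}n\ell_n\zeta^n$, so that the $\ell_n$ are the logarithmic coefficients of $\Phi$. Milin's lemma [3, §5.4] states that for every univalent $\Phi$ with $\Phi(0)=0$,
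$$
\sum_{n\le i}n|\ell_n|^2\le\sum_{n\le i}\frac1n+0.312.
$$
The Taylor coefficients of $F$ have Euclidean norm at most $\lambda$. By the Cauchy–Schwarz inequality,
$$
|T(z)|\le\lambda\big(1+4i(\log i+1.312)\big)^{1/2}\le\Lambda:=2\lambda\sqrt{d\log(4d)}.
$$

Letting $z\to\infty$ gives $|p_i|\le\Lambda$. The same argument for $z^dp(1/z)$ and the index $d-i$ gives $|H+p_i|\le\Lambda$ on $D_0$. Hence $\kappa_i\le2\Lambda$.

In particular $\omega_i>0$. Suppose that no critical value of $f$ had modulus $\omega_i$. Then the descending gradient flow of $|f|$, cut off outside a neighborhood of that compact level set, would carry a nearly optimal loop to a loop on which $|f|<\omega_i$. This is impossible. ∎

## 6. Connection between the $\kappa_i$ and the Newton polygon

The tropicalizations of the head and the tail are
$$
A(r)=\max_{j>i}|p_j|r^{j-i},\qquad B(r)=\max_{j\le i}|p_j|r^{j-i}.
$$
The function $A$ increases from $0$ to $\infty$, and $B$ is positive and nonincreasing. They meet at a single point $\tau$, which is a tropical root of $p$, and
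$$
\widetilde\gamma_i=A(\tau)=B(\tau)=\max_{r>0}\min(A(r),B(r)).\tag{6.1}
$$
So replacing sums by maxima in Definition 1 gives exactly the min-max weights. To measure what is lost in this replacement, we need an inequality for the two sides of a loop.

**Lemma 6.** *If $v\in D_0$ and $w\in D_\infty$ have the same modulus, then*
$$
G_{D_0}(v,0)\,G_{D_\infty}(w,\infty)\le\big(\tfrac12\log2\big)^2.
$$

*Proof.* Give the annulus $1<|z|<r$ the modulus $\log r$, and let $M(k)$ be the modulus of $\mathbb D\setminus[0,k]$. With $K$ the complete elliptic integral of the first kind, it is known [1, Ch. 5] that
$$
M(1/\sqrt2)=\frac\pi2,\qquad M'(k)=-\frac{\pi^2}{4k(1-k^2)K(k)^2}.
$$
Teichmüller's module theorem [6, Ch. II, §1] states that a ring domain separating $\{0,v\}$ from $\{w,\infty\}$ has modulus at most $2M\big(\sqrt{|v|/(|v|+|w|)}\big)$. In our case this bound is $\pi$.

Let $a=G_{D_0}(v,0)$ and $b=G_{D_\infty}(w,\infty)$. Slit $D_0$ along the hyperbolic geodesic from $0$ to $v$, and $D_\infty$ along the one from $w$ to $\infty$. The resulting rings have moduli $m_0=M(e^{-a})$ and $m_1=M(e^{-b})$. They are disjoint, and each separates the two slits. By superadditivity of the modulus, $m_0+m_1\le\pi$.

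Let $g(m)=-\log M^{-1}(m)$, an increasing function. With $k=M^{-1}(m)$,
$$
\frac{g'(m)}{g(m)}=\frac{4K(k)^2}{\pi^2}\,\frac{1-k^2}{\log(1/k)}=\frac{8K(k)^2}{\pi^2}\int_0^1k^{2t}\,dt.
$$
The right side increases with $k$, so it decreases with $m$. Thus $\log g$ is concave, and
$$
ab=g(m_0)g(m_1)\le g\Big(\frac{m_0+m_1}2\Big)^2\le g\Big(\frac\pi2\Big)^2=\big(\tfrac12\log2\big)^2.\qquad∎
$$

**Theorem 7.** *For $0<i<d$,*
$$
\frac{\kappa_i}d\ \le\ \widetilde\gamma_i\ \le\ 2^{\sqrt{i(d-i)}/2}\,\kappa_i\ \le\ 2^{d/4}\kappa_i.\tag{6.2}
$$
*If all coefficients of $p$ are nonnegative, then $\widetilde\gamma_i\le\kappa_i$. If all zeros of $p$ are real, then $\widetilde\gamma_i\le2\kappa_i$.*

*Proof.* On the circle $|z|=\tau$, each of $H$ and $T$ is a sum of at most $d$ terms of modulus at most $\widetilde\gamma_i$. Lemma 1 gives the first inequality.

For the second, we may assume $\widetilde\gamma_i>\kappa_i$. Take $\lambda\in(\kappa_i,\widetilde\gamma_i)$ and a loop on which $|H|,|T|\le\lambda$. By (6.1) and Cauchy's estimate, there are points $v,w$ of modulus $\tau$ with $|T(v)|\ge\widetilde\gamma_i$ and $|H(w)|\ge\widetilde\gamma_i$. The maximum principle forces $v\in D_0$ and $w\in D_\infty$. By (2.6) and Lemma 6,
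$$
\log\frac{\widetilde\gamma_i}\lambda\le\min\big(iG_{D_0}(v,0),\ (d-i)G_{D_\infty}(w,\infty)\big)\le\sqrt{i(d-i)}\,\frac{\log2}2.
$$
Let $\lambda\downarrow\kappa_i$. The last inequality in (6.2) holds because $i(d-i)\le d^2/4$.

If the coefficients are nonnegative, then $H(\tau),T(\tau)\ge\widetilde\gamma_i$, so $\kappa_i\ge\widetilde\gamma_i$.

If the zeros are real, then for $z$ of modulus $r$ and argument $\theta$,
$$
|p(z)|^2=|p_d|^2\prod_k(r^2+z_k^2-2rz_k\cos\theta).
$$
This is strictly log-concave in $\cos\theta$. It therefore has a unique maximizer $\theta(r)\in[0,\pi]$, which depends continuously on $r$. These maximizers form a path from $0$ to $\infty$, along which $|f|\ge\widetilde\gamma_i$ by Cauchy's estimate. Every loop meets this path, so $\widetilde\gamma_i\le\omega_i\le2\kappa_i$. ∎

Theorems 4 and 7 show in what sense the weights of [13] are the right ones. Suppose $\alpha$ depends only on $|p_0|,\dots,|p_d|$, and that $\eta_\alpha\le K\epsilon$ for all $\epsilon$-accurate roots of all polynomials with these moduli. Taking nonnegative coefficients gives $\alpha_i\ge\widetilde\gamma_i/(300K)$. Conversely, $\widetilde\gamma$ has this property with $K=2d^2$ when $\epsilon\le1/(30d^3)$. Among weights that ignore the arguments of the coefficients, the Newton polygon is therefore optimal up to a factor $O(d^2)$.

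For an individual polynomial it can be exponentially far from optimal.

**Example 3 (The base $2^{1/4}$ is sharp).** Let $n$ be even, $d=2n$, $i=n$, and
$$
p(z)=(1-z)^n+z^n(1+z)^n.
$$
The largest modulus of a coefficient, $\binom n{n/2}$, occurs on both sides of the index $n$. Hence
$$
\widetilde\gamma_n=\binom n{n/2}\ge\frac{2^n}{\sqrt d}.
$$
The head and tail are $H=(1+z)^n-1$ and $T=((1-z)/z)^n+1$. The identity
$$
\Big|\frac{1-z}z\Big|^2-2=\frac{2-|1+z|^2}{|z|^2}
$$
shows that $|H|,|T|\le2^{n/2}+1$ on the loop $|1+z|=\sqrt2$. It also shows that all zeros of $p$ lie on this loop, since $|(1-z)/z|=|1+z|$ at a zero. Thus
$$
2^{n/2}-1\le|c_k|\le\kappa_n\le2^{n/2}+1,\qquad\frac{\widetilde\gamma_n}{\kappa_n}\ge\frac{2^{d/4}}{2\sqrt d}.
$$
The figures in Example 1 follow from these bounds with $n=50$, together with (4.2) and (1.3).

## 7. A root finder based on guard digits

The head-tail test can be met by computing roots with a very small min-max backward error and then rounding them. The extra precision does not depend on the magnitudes of the coefficients or on the conditioning of the roots.

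**Theorem 8.** *Let $0<\epsilon\le1/(30d^3)$. Suppose that $\mathbf y=[y_1,\dots,y_d]$ satisfies $\eta_{\widetilde\gamma}(\mathbf y)\le\epsilon/(d\,6^d)$, and that $|\widehat z_k-y_k|\le\epsilon|y_k|$ for all $k$. Then $\eta_\kappa(\widehat{\mathbf z})\le3d\epsilon$.*

*Proof.* Let $q(z)=p_d\prod_k(z-y_k)$. We claim that for $0\le i<d$,
$$
|q_i-p_i|\le\epsilon\kappa_i(p),\qquad\kappa_i(q)\le(1+\epsilon)\kappa_i(p).\tag{7.1}
$$
For $i=0$ this is immediate, and it shows that $q_0\neq0$.

For $0<i<d$, take $\lambda>\kappa_i(p)$ and a loop $\Gamma$ on which $|H|,|T|\le\lambda$. Let $r$ be the modulus of any point of $\Gamma$, and let $\phi:\mathbb D\to D_0$ be conformal with $\phi(0)=0$. If $|\phi(\zeta)|=r$ and $\rho=|\zeta|$, then (2.4) gives $r\le4r\rho/(1-\rho)^2$. Hence $\rho\ge3-2\sqrt2>1/6$.

By (2.6), $|T|\le6^d\lambda$ on the whole circle $|z|=r$. After inversion, the same bound holds for $H$. Cauchy's estimate and (1.2) now give
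$$
\widetilde\gamma_jr^{j-i}\le\max_m|p_m|r^{m-i}\le6^d\lambda\qquad\text{for all }j.
$$
Therefore $\sum_{j<d}|q_j-p_j|\,|z|^{j-i}\le\epsilon\lambda$ on $\Gamma$. Applying Lemma 1 and letting $\lambda\downarrow\kappa_i(p)$ proves (7.1).

Theorem 4 applied to $q$ now gives
$$
|\widetilde p_i-p_i|\le\big(1+2d(1+\epsilon)\big)\epsilon\kappa_i(p)\le3d\epsilon\kappa_i(p).\qquad∎
$$

Thus a min-max backward stable root finder needs about $2.6d+\log_2d$ guard bits, in addition to those that cover its own stability constant. The algorithm of [13] is such a root finder under the assumption on the QZ algorithm made there.

## 8. Conclusions

The head-tail weights determine, up to a factor linear in the degree, how far small relative errors in the roots can move each coefficient of a given polynomial. To within that factor, they define the strictest elementwise backward error that accepts all accurate roots.

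Tropicalizing them gives the min-max weights. These are optimal up to a factor $O(d^2)$ for nonnegative coefficients, for real roots, and among weights that use only the moduli of the coefficients. In general they can be exponentially too large, and the worst rate is exactly $2^{d/4}$ up to polynomial factors.

We have shown how to meet the stricter test with $O(d)$ guard digits. We leave open whether an efficient algorithm can meet it in working precision.
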